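# Inductive Bias of Deep Convolutional Networks through Weight Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep convolutional arithmetic circuits attain their maximal separation ranks under almost all weight settings, whether or not weights are shared. We ask how strong the correlations of a typical network are, and whether weight sharing affects them. Measuring correlation by the normalized $L^2$ distance from separable functions, we characterize it for shared Gaussian weights, at every fixed width and under all input partitions at once. It is governed by a discounted count of the receptive fields that the partition splits, where a field at depth $l$ has weight $\theta^l$. The discount $\theta$ is explicit, is smaller than one for every width, and tends to $16/49$. Consequently, a typical function is asymptotically separable under partitions for which its separation rank is exponential in a power of the input size, and a constant fraction of the layers can be replaced by one global pooling. In wide networks the discount either applies after a bounded number of layers or is delayed to a depth exponential in the width, depending on the Gram spectrum of the representation functions. Wide networks without weight sharing retain strong long-range correlation at all large depths.

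## 1 Introduction

Two design choices stand out in a convolutional network: which locations are pooled together, and the use of the same filters at all locations. Cohen and Shashua (2017) explained the role of the first. For convolutional arithmetic circuits, they showed that pooling geometry selects the input partitions under which separation rank can be exponential. The second choice plays no part in their analysis, which applies equally with and without weight sharing.

Separation rank counts singular values and disregards their size. Cohen and Shashua therefore also introduced the normalized $L^2$ distance $D$ from separable functions. They bounded its supremum over weights, and left open its behavior across the hypotheses space. This raises a question that their bounds cannot address: *does weight sharing change the correlations that a typical network models?*

Existing results suggest that it should not. Levine et al. (2018) related the separation ranks of these circuits to minimal cuts in a tensor network. Minimal cuts also govern the entropies of networks of independent random tensors at large bond dimension (Hayden et al., 2016), and asymptotically govern ranks when one tensor is repeated throughout (Hastings, 2017). The works closest to ours concern random trees of independent tensors. Lopez-Piqueres et al. (2020) used replica calculations and numerics to locate a weakly correlated phase at very small bond dimension. Nahum et al. (2021) analyzed such a transition at bond dimension two by linearizing around product states, an idea we also use.

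We show that weight sharing makes a decisive difference. With shared weights, the weakly correlated phase eventually prevails at *every* width, and we determine its law for all partitions. With independent weights and a sufficiently large fixed width, the two halves of the input remain strongly correlated however deep the network is. The effect thus differs from the rank collapse of deep random networks on a fixed batch of inputs (Daneshmand et al., 2020), which requires no sharing.

Sec. 2 and 3 fix notation and describe the random networks. Sec. 4 states the main results, sec. 5 interprets them in terms of inductive bias, and sec. 6 concludes. Proofs appear in app. A.

## 2 Preliminaries

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms, and $\circ$ for entry-wise products. Powers of vectors in $\mathbb R^r$ are entry-wise.

Let $h$ be a unit vector in a tensor product of $N$ Euclidean spaces, and let $(I,J)$ be a partition of $[N]$. Let $H$ be the corresponding matricization in orthonormal bases, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. The distance of $h$ from separable tensors is
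$$D(h;I,J)=\sqrt{1-\sigma_1^2}$$
(Cohen and Shashua, 2017, app. B). A general $h\neq0$ is first normalized. Since $D$ saturates at one, we also use
$$D^*(h;I,J):=-\log\big(1-D(h;I,J)^2\big).$$

The *marginal* of $h$ on $I$ is $HH^\top$. Its entropy $-\sum_i\sigma_i^2\log\sigma_i^2$ is the *entanglement entropy*. This entropy is at least $D^*$, and is subadditive over disjoint sets of modes (Araki and Lieb, 1970).

**Fact 1** (Carbery and Wright, 2001). *A non-zero polynomial $P$ of degree at most $d$ in standard Gaussian variables satisfies $\Pr\big(|P|\le t(\mathbb EP^2)^{1/2}\big)\le C_d\,t^{1/d}$.*

In particular, a ratio of non-zero polynomials in Gaussians has finite moments of all sufficiently small positive and negative orders.

## 3 Random convolutional arithmetic circuits

We study the deep network of Cohen and Shashua, with $N=4^L$ input patches, size-4 product pooling, and $r\ge2$ channels in each hidden layer. Its representation functions $f_1,\dots,f_M$, with $M\ge2$, are fixed and linearly independent in $L^2(\mu)$, where $\mu$ is a measure on patches. Put $\mathcal H_0=\mathrm{span}\{f_d\}$ and $\mathcal H_{l+1}=\mathcal H_l^{\otimes4}$.

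Let $A_l$ be the weight matrix of layer $l$. The functions $\phi_{l,1},\dots,\phi_{l,r}\in\mathcal H_l$ computed by its channels are the columns of $\Phi_l$, where
$$X_0=[f_1,\dots,f_M],\qquad \Phi_l=X_lA_l^\top,\qquad X_{l+1}=\big[\phi_{l,1}^{\otimes4},\dots,\phi_{l,r}^{\otimes4}\big].$$
The network's output is $h=\phi_{L,1}$. All entries of all $A_l$ are independent standard Gaussians. Rescaling a layer only rescales $h$, so the variances are immaterial.

We denote by $\Sigma_l$ the operator $X_lX_l^\top$ normalized to trace one. The spectrum of $\Sigma_0$ is that of the normalized Gram matrix of the representation functions. In the *unshared* network, each spatial location has its own independent weight matrix.

A *level-$l$ block* is one of the $4^{L-l}$ receptive fields of size $4^l$. Blocks form a quad-tree. We define
$$S_l(I,J):=\text{the number of level-}l\text{ blocks that meet both }I\text{ and }J,$$
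and call such blocks *split*. The exponent in Cohen and Shashua's lower bound on separation rank is $S_1$. Their partition $(I^{low},J^{high})$ places two quadrants of the input on each side.

## 4 Correlation analysis

### 4.1 The discount factor

An informal calculation motivates the results. Suppose the channels are nearly proportional: $\phi_\alpha=v_\alpha\Omega+\Delta_\alpha$, with $v_\alpha$ Gaussian and $\Delta_\alpha$ small. Pooling produces $v_\alpha^4\Omega^{\otimes4}$ and four orthogonal first-order terms, each of size $|v_\alpha|^3|\Delta_\alpha|$. In a wide network, the relative energy of the perturbation is thus multiplied by
$$4\,\mathbb Ev_\alpha^6/\mathbb Ev_\alpha^8=4/7 .$$
Without sharing, the powers become products of independent variables, and the factor is $4$. A perturbed product is still a product to first order, so with sharing $D^2$ should shrink by $(4/7)^2$ per layer.

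For finite width, let $v,g$ be independent standard Gaussians in $\mathbb R^r$, and let $\Pi_v$ be the projection orthogonal to $v^4$. Define
$$\xi(v,g)=\frac{|\Pi_v(v^3\circ g)|}{|v^4|},\qquad \kappa=\exp\mathbb E\log\xi(v,g),\qquad \theta_r=(2\kappa)^4 .$$

**Claim 1.** *For every $r\ge2$ we have $0<\theta_r<1$. Moreover, $\theta_r\to16/49$ as $r\to\infty$.*

*Proof.* See app. A.1.

### 4.2 Networks of fixed width

The following is our main result.

**Theorem 1.** *Fix the width $r\ge2$, numbers $0<\theta_-<\theta_r<\theta_+$, and $\delta>0$. There is a constant $C$ such that for every depth $L$, with probability at least $1-\delta$, all partitions $(I,J)$ simultaneously satisfy*
$$\frac1C\sum_{l=1}^L\theta_-^{\,l}\,S_l(I,J)\;\le\;D^*(h;I,J)\;\le\;C\sum_{l=1}^L\theta_+^{\,l}\,S_l(I,J).$$
*The same bounds hold for the entanglement entropy.*

*Proof.* See app. A.2.

For example, the partition into odd and even patches splits every block of positive level, so its $D^*$ is of order $N$. The partition $(I^{low},J^{high})$ splits only the root, so its $D^*$ is $\theta_r^{L+o(L)}$, a negative power of $N$.

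### 4.3 Wide networks

The constant in theorem 1 depends on the width. To understand this dependence, we pass to an infinite-width covariance recursion, as is common for random networks (Poole et al., 2016). For fixed $l$ and $r\to\infty$, the law of large numbers gives $\Sigma_l\to\Psi^l(\Sigma_0)$ in probability, where
$$\Psi(\Sigma)=\frac{\mathbb E(\gamma\gamma^\top)^{\otimes4}}{\mathbb E|\gamma|^8},\qquad\gamma\sim\mathcal N(0,\Sigma).$$
Call the representation *condensing* if the top eigenvalue of $\Psi^l(\Sigma_0)$ tends to one, and *dispersing* if it tends to zero. Let $\lambda_c\approx0.378$ be the positive root of $60\lambda^3-13\lambda^2-\lambda-1$.

**Claim 2.** *Let $\lambda$ be the top eigenvalue of $\Sigma_0$, and $\beta$ the sum of squares of its other eigenvalues.*

- *If $\lambda<\lambda_c$, or if the $f_d$ are orthonormal, the representation is dispersing.*
- *If $\lambda\ge0.7$, or if $\lambda>\lambda_c$ and $\beta$ is sufficiently small in terms of $\lambda$, it is condensing.*

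*Proof.* See app. A.3.

In the condensing case the upper bound of theorem 1 holds, for $D^2$, uniformly in the width. It therefore covers networks of polynomial size.

**Theorem 2.** *Fix a condensing representation, $\theta_+>16/49$ and $\delta>0$. There are $C$ and $r_0$ such that for all $r\ge r_0$ and all $L$, with probability at least $1-\delta$, all partitions satisfy*
$$D(h;I,J)^2\le C\sum_{l=1}^L\theta_+^{\,l}\,S_l(I,J).$$

*Proof.* See app. A.4.

In the dispersing case, long-range correlation survives up to a depth exponential in the width. Without sharing it survives indefinitely.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, as both $r$ and $L$ tend to infinity, $D(h;I^{low},J^{high})$ converges in probability:*

1. *to $0$, if weights are shared and $L\ge e^{Cr}$;*
2. *to $1$, if weights are shared, the representation is dispersing, and $L\le e^{cr}$;*
3. *to $1$, if weights are unshared, with no restriction on the representation or on the relation between $r$ and $L$.*

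*Proof.* See app. A.5.

## 5 Inductive bias through weight sharing

Theorem 1 singles out a spatial scale beyond which a typical network models almost no correlation. Set
$$\alpha_r=\frac{\log4}{\log(4/\theta_r)}\in(0,1),\qquad\text{so that}\qquad\alpha_r\to\frac{\log 4}{\log(49/4)}\approx0.553 .$$

**Claim 3.** *Fix $r\ge2$ and $a\in(0,1)$, and let $k=\lfloor aL\rfloor$ with $L\to\infty$. Let $(I,J)$ assign level-$k$ blocks alternately to its two sides. Then the separation rank of $h$ under $(I,J)$ is almost surely at least $2^{N^{1-a}/4}$, while in probability*
$$D^*(h;I,J)=N^{\,1-a/\alpha_r+o(1)} .$$
*If $a>\alpha_r$, then moreover $h/|h|$ is within $o(1)$ of $\pm\psi^{\otimes4^{L-k}}$, where $\psi$ is a linear combination of the channels of layer $k$.*

*Proof.* See app. A.6.

Thus $D\to1$ for patterns finer than $N^{\alpha_r}$ and $D\to0$ for coarser ones, although separation rank is enormous on both sides of the threshold. At a large fixed width, about 44% of the layers can be replaced by a single channel followed by global product pooling, with vanishing relative error.

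The two design choices therefore have complementary roles. Pooling geometry decides which patches are near one another. Weight sharing makes correlation decay as a power of the size of the smallest receptive field that has to carry it.

## 6 Discussion

We characterized the distance from separability of a typical deep convolutional arithmetic circuit. With shared weights it follows a discounted count of split receptive fields, with an explicit rate. Separation rank, being maximal almost everywhere, does not reflect this behavior.

The results concern random weights and make no assertion about trained networks. They are also asymptotic. For a dispersing representation, theorem 3 shows that a wide network of practical depth will not display the discount. For a condensing one, the upper bound is uniform in width, but we proved the matching lower bound only at fixed width. A uniform lower bound, and a counterpart for rectifier networks, remain open.

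## A Deferred proofs

Throughout, $V_k=\sum_\alpha v_\alpha^k$, and $\mathcal F_l$ is the $\sigma$-field generated by $A_0,\dots,A_l$. Constants may change from line to line.

### A.1 Proof of claim 1

By fact 1, $\log\xi$ is integrable, so $\theta_r>0$. We have $\mathbb E[\xi^2\mid v]=a-b$, where $a=V_6/V_8$ and $b=V_{14}/V_8^2$.

The vector field $v^7/V_8$ has divergence $7a-8b$ and radial component $1/|v|$. Differentiating its flux through centered spheres gives $7\bar a-8\bar b=r-2$, where bars denote averages over the unit sphere. On that sphere $V_{14}\le V_8^{7/4}$ and $V_8\ge r^{-3}$. Hence $b\le r^{3/4}<(3r+1)/4$, the last step by AM–GM, and
$$\bar a-\bar b=\frac{r-2+\bar b}{7}<\frac{r-1}4 .$$
The digamma function exceeds $\log(x-\frac12)$ at $x=r/2$, so $\mathbb E\log|v|^2>\log(r-1)$. Since $\xi$ is homogeneous of degree $-1$ in $v$, Jensen's inequality yields
$$2\log\kappa\le\log(\bar a-\bar b)-\mathbb E\log|v|^2<\log\tfrac14 .$$

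As $r\to\infty$, the law of large numbers gives $\xi^2\to15/105=1/7$. It remains to check that $\log\xi$ is uniformly integrable. The quantity $V_8(a-b)$ lies between $V_6-\max_\alpha v_\alpha^6$ and $V_6$. The former is at least the smaller of the sums of $v_\alpha^6$ over two halves of the coordinates. By Jensen's inequality, averages of $v_\alpha^6$ or $v_\alpha^8$ have small positive and negative moments bounded in $r$. Applying fact 1 in $g$, we find that $\mathbb E\xi^{\pm t}$ is bounded in $r$ for some $t>0$. Thus $\theta_r\to(4/7)^2$. ∎

### A.2 Proof of theorem 1

Write $\theta=\theta_r$, and draw $A_l$ for all $l\ge0$ at once.

Call non-negative random variables $K_l$, $l\le L$, *tempered* if for every $\eta>0$ the quantity $\max_le^{-\eta l}K_l$ is bounded in probability, uniformly in $L$. A uniformly bounded moment of some positive order suffices, by Markov's inequality and a union bound. Temperedness is preserved by sums, products, positive powers, index shifts, running maxima, and the operation $K_l\mapsto\sum_{m\ge l}q^{m-l}K_m$ with $q<1$.

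In this subsection $x_l\lesssim y_l$ and $x_l=O(y_l)$ mean $\|x_l\|\le K_ly_l$ with $K_l$ tempered. These factors never depend on the partition.

**Step 1: linearization.** Rescale so that $\|X_l\|=1$. Let $(\Omega_l,u_l)$ and $(\Omega_l',u_l')$ be its first two pairs of singular vectors, and put
$$Y_l=X_l-\Omega_lu_l^\top,\quad\varepsilon_l=\|Y_l\|,\quad v_l=A_lu_l,\quad g_l=A_lu_l',\quad\Delta_l=Y_lA_l^\top .$$
Then $\Phi_l=\Omega_lv_l^\top+\Delta_l$ and $\Delta_l^\top\Omega_l'=\varepsilon_lg_l$. Given $\mathcal F_{l-1}$, the vectors $v_l,g_l$ are independent standard Gaussians, and $\Delta_l$ is independent of $v_l$.

Fourth powers span the symmetric tensors. So if $X_l$ has rank $n$, then $X_{l+1}$ almost surely has rank $\min\{r,\binom{n+3}4\}$. Thus $\varepsilon_l>0$, and $\Phi_l$ has rank $r$ for all large $l$.

Let $s_l=|v_l^4|$ and $w_{l+1}=v_l^4/s_l$. Choose signs so that $\langle u_l,w_l\rangle\ge0$, and let $R_l$ be the plane rotation taking $w_l$ to $u_l$. The matrix $\tilde A_l=A_lR_l$ is standard Gaussian and independent of $\mathcal F_{l-1}$, and $v_l=\tilde A_lw_l$. Define
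$$\Gamma_l=\frac{\mathrm{diag}(v_l^3)\tilde A_{l+1}^\top}{s_l},\qquad B_l=\frac{\mathrm{diag}(v_l^3)\Pi_{v_l}\tilde A_{l+1}^\top}{s_l}=\Gamma_l-\frac{v_l^7v_{l+1}^\top}{s_l^2}.$$
Note that $\Gamma_l^\top v_l=v_{l+1}$.

For $x\perp\Omega_l$, let $\iota x$ be half the sum of the four tensors obtained by replacing one factor of $\Omega_l^{\otimes4}$ with $x$. The map $\iota$ is an isometry. The matrix with columns $\phi_{l,\alpha}^{\otimes4}/s_l$ is
$$\hat X=\Omega_l^{\otimes4}w_{l+1}^\top+Z,\qquad Z=2\iota\Delta_l\,\mathrm{diag}(v_l^3)/s_l+O(\varepsilon_l^2),$$
and the columns of $Z$ are orthogonal to $\Omega_l^{\otimes4}$. Therefore $\hat X^\top\hat X=w_{l+1}w_{l+1}^\top+Z^\top Z$. It follows that $1\le\|\hat X\|=1+O(\varepsilon_l^2)$ and $R_{l+1}=\mathrm{Id}+O(\varepsilon_l^2)$, whence
$$Y_{l+1}=2\iota\Delta_l\,\mathrm{diag}(v_l^3)\Pi_{v_l}/s_l+O(\varepsilon_l^2),\qquad\Delta_{l+1}=2\iota\Delta_lB_l+O(\varepsilon_l^2).\tag{1}$$
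The implicit factors here are polynomials in $\|A_l\|$, $\|A_{l+1}\|$ and $1/s_l$.

**Step 2: the rate of decay.** For an $\mathcal F_l$-measurable vector $y$ we have $B_l^\top y=\xi(v_l,y)\tilde g$, with $\tilde g$ standard Gaussian and independent of $v_{l+1}$ and $\mathcal F_l$. Iterating produces a product of independent copies of $\xi$, as in Cohen and Newman (1984). Hence, for small $t>0$,
$$\mathbb E\big[\|B_l\cdots B_{m-1}\|^t\mid\mathcal F_{l-1}\big]\le C(\mathbb E\xi^t)^{m-l}.$$
Fix $\kappa'\in(\kappa,\frac12)$. Since $(\mathbb E\xi^t)^{1/t}\to\kappa$ as $t\to0$, summing over $m$ gives
$$\|B_l\cdots B_{m-1}\|\le K_l\,\kappa'^{\,m-l}\quad\text{for all }m\ge l,\tag{2}$$
where $\mathbb E[K_l^t\mid\mathcal F_{l-1}]\le C$ for some $t>0$.

Let $x_l=\sup_{m\ge l}\kappa'^{\,l-m}\|\Delta_lB_l\cdots B_{m-1}\|$. By eq. 1 and 2, after enlarging $K_l$ while keeping a moment bound of this kind,
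$$|g_l|\varepsilon_l\le x_l\le K_l\varepsilon_l,\qquad x_{l+1}\le2\kappa'x_l+K_lx_l^2 .$$
Fix $q\in(2\kappa',1)$. There is a constant $C_0$ such that, given $\mathcal F_{n-1}$, with probability at least $\frac12$ we have $K_l\le C_0q^{n-l}$ for all $l\ge n$. If also $\varepsilon_n\le(q-2\kappa')/C_0^2$, induction gives $x_l\le(q-2\kappa')q^{l-n}/C_0$ for all $l\ge n$.

The condition on $\varepsilon_n$ holds when the first entry of $v_{n-1}$ exceeds one and all other rows of $A_{n-1}$ are small enough. This has a fixed positive probability given $\mathcal F_{n-2}$. So the conditional probabilities of the event $\limsup\varepsilon_l^{1/l}\le q$ are bounded below, and by Lévy's zero-one law the event is almost sure. Here $q$ may be arbitrarily close to $2\kappa$.

Conversely, testing eq. 1 against $\iota\Omega_l'$ gives $\varepsilon_{l+1}\ge2\xi(v_l,g_l)\varepsilon_l-K_l\varepsilon_l^2$. The ratio of the second term to the first tends to zero almost surely. The law of large numbers now gives $\varepsilon_l^{1/l}\to2\kappa$, so
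$$\varepsilon_l^4\lesssim\theta^l\lesssim\varepsilon_l^4 .$$

**Step 3: reference functions.** Let $b_L$ be the multiple of the first coordinate vector with $\langle v_L,b_L\rangle=1$, and let $b_l=\Gamma_lb_{l+1}$. Then $\langle v_l,b_l\rangle=1$ and $b_l=v_l^7/s_l^2+B_lb_{l+1}$. By eq. 2, $1\lesssim|b_l|\lesssim1$. Also $|\Phi_lb_l|^2=1+|\Delta_lb_l|^2$. Put
$$\hat\Phi_l=\Phi_l/|\Phi_lb_l|,\qquad\psi_l=\hat\Phi_lb_l,\qquad P_l=\psi_l\psi_l^\top .$$
Up to sign, $\psi_L$ is the normalized output, which we now denote by $h$. Since $\Phi_l(\mathrm{Id}-b_lv_l^\top)=\Delta_l(\mathrm{Id}-b_lv_l^\top)$,
$$\hat\Phi_l=\psi_lv_l^\top+O(\varepsilon_l).\tag{3}$$

We next show that
$$D(\psi_{l+1};\text{first child},\text{other children})\gtrsim\theta^{l/2}.\tag{4}$$
The function $\psi_{l+1}$ is proportional to $\hat Xc$, where $c=A_{l+1}^\top b_{l+1}$, and $|\hat Xc|\lesssim1$. Pair $\hat Xc$ with $\Omega_l$ or $\Omega_l'$ in each of the first two children, and with $\Omega_l$ in the last two. Dropping the index $l$ from $v$ and $g$, the resulting $2\times2$ minor is
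$$\frac{\varepsilon_l^2}{s_l^2}\,P(c),\qquad P(c)=\sum_{\alpha<\beta}c_\alpha c_\beta\,v_\alpha^2v_\beta^2(v_\alpha g_\beta-v_\beta g_\alpha)^2 .$$
Its absolute value is at most the product of the top two singular values, so it suffices to show $|P(c)|\gtrsim1$.

The vector $b_{l+1}$ depends only on $v_{l+1},\tilde A_{l+2},\tilde A_{l+3},\dots$. Hence, given $\mathcal F_l$ and $b_{l+1}$, we have $c=u_{l+1}+|b_{l+1}|\zeta$, with $\zeta$ standard Gaussian in $u_{l+1}^\perp$. The form $P$ is $\mathcal F_l$-measurable, and by fact 1 its $c_1c_2$ coefficient is $\gtrsim1$. Restriction to the hyperplane $u_{l+1}+u_{l+1}^\perp$ is injective on quadratic forms, uniformly in $u_{l+1}$ by rotation invariance. So $P(c)$ has $L^2$ norm $\gtrsim1$ as a polynomial in $\zeta$, and fact 1 gives eq. 4.

**Step 4: marginals of the output.** By weight sharing, every vector in the range of $X_l$ is invariant under exchanges of sibling blocks. In particular, $h$ has the same marginal $\rho_m$ on all level-$m$ blocks. We prove that
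$$\|\rho_m-P_m\|\lesssim\theta^{3m/4},\tag{5}$$
and that for every set $F$ of level-$m$ blocks,
$$\langle h,O_Fh\rangle\le\exp(K_m\theta^m|F|),\qquad O_F:=\bigotimes_{x\in F}(2\,\mathrm{Id}-P_m).\tag{6}$$
Here $O_F$ acts as the identity outside $F$, and $K_m$ is tempered and independent of $F$.

For a symmetric operator $T$ on $\mathcal H_l$, define
$$z(T)=\langle\psi_l,T\psi_l\rangle,\qquad E(T)=\hat\Phi_l^\top\big(T-z(T)\mathrm{Id}\big)\hat\Phi_l .$$
Note that $b_l^\top E(T)b_l=0$. We first show that symmetric matrices $E$ with this property contract as we ascend the tree.

Let $\Gamma=\Gamma_l\cdots\Gamma_{j-1}$ and $B=B_l\cdots B_{j-1}$. For $y\perp b_l$, the vector $\Gamma^\top y$ is orthogonal to $b_j$ and differs from $B^\top y$ by a multiple of $v_j$. It therefore equals $(\mathrm{Id}-v_jb_j^\top)B^\top y$. With $Q=\mathrm{Id}-v_lb_l^\top$, whose range is $b_l^\perp$, we have
$$E=QEQ^\top+QEb_lv_l^\top+v_lb_l^\top EQ^\top .$$
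Since $\Gamma^\top v_l=v_j$, eq. 2 gives $\|\Gamma^\top E\Gamma\|\le K_j\kappa'^{\,j-l}\|E\|$.

Fix $\kappa'<\kappa_1<\kappa_2<\frac12$. Following the construction of Lyapunov norms (Barreira and Pesin, 2007), set
$$\|E\|_l=\max_{l\le j\le L}\kappa_1^{\,l-j}\big\|(\Gamma_l\cdots\Gamma_{j-1})^\top E\,(\Gamma_l\cdots\Gamma_{j-1})\big\| .$$
Then $\|E\|\le\|E\|_l\lesssim\|E\|$ and $\|\Gamma_l^\top E\Gamma_l\|_{l+1}\le\kappa_1\|E\|_l$.

Now let $T=T_1\otimes\cdots\otimes T_4$, with $z_i=z(T_i)$ and $E_i=E(T_i)$. Then
$$\hat\Phi_{l+1}^\top T\hat\Phi_{l+1}=\nu_ls_l^{-2}A_{l+1}(G_1\circ G_2\circ G_3\circ G_4)A_{l+1}^\top,\qquad G_i=z_i\hat\Phi_l^\top\hat\Phi_l+E_i,$$
where the normalizing scalar is $\nu_l=1+O(\varepsilon_l^2)$, and $\hat\Phi_l^\top\hat\Phi_l=v_lv_l^\top+O(\varepsilon_l^2)$.

Expand the product. The term containing no $E_i$ is exactly $z_1z_2z_3z_4\hat\Phi_{l+1}^\top\hat\Phi_{l+1}$, as is seen by taking all $T_i=\mathrm{Id}$. The term containing only $E_i$ is $\prod_{i'\ne i}z_{i'}$ times $\Gamma_l^\top E_i\Gamma_l+O(\varepsilon_l^2\|E_i\|)$. Its leading part contributes nothing to $z(T)$, because $\Gamma_lb_{l+1}=b_l$. So if all $|z_i|\le1$ and $\|E_i\|_l\le1$, then with $y=\sum_i\|E_i\|_l$,
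$$|z(T)-z_1z_2z_3z_4|\le K_l(\varepsilon_l^2y+y^2),\qquad\|E(T)\|_{l+1}\le\kappa_1y+K_l(\varepsilon_l^2y+y^2).\tag{7}$$
When only one $E_i$ is non-zero, the terms $y^2$ are absent and no bound on $E_i$ is needed.

Take $K_l\ge1$ in eq. 7 and let $t_l=(\kappa_2-\kappa_1)/(8K_l)$. We have $K_l\varepsilon_l^2\le(\kappa_2-\kappa_1)/2$ from some level $l_0$ onward, with $l_0$ bounded in probability. For $m<l_0$, eq. 5 and 6 follow from the trivial bounds $1$ and $2^{|F|}$. Assume then that $m\ge l_0$.

To prove eq. 5, let $T$ be symmetric on $\mathcal H_m$ with $\|T\|\le1$. By eq. 3, $E(T)=O(\varepsilon_m)$. Tensor $T$ with identities up to the root. By eq. 7, the norm of $E$ contracts by $\kappa_2$ at each level, so $z$ changes in total by $O(\theta^{m/2}\varepsilon_m)$. It starts at $\mathrm{tr}(P_mT)$ and ends at $\mathrm{tr}(\rho_mT)$, which gives eq. 5.

To prove eq. 6, attach an operator $T_x$ to each block $x$ of level $l\ge m$, together with the numbers
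$$y_x=\|E(T_x)\|_l,\qquad n_x=\max\{1,|z(T_x)|,y_x/t_l\}.$$
At level $m$, let $T_x=2\,\mathrm{Id}-P_m$ for $x\in F$, and $T_x=\mathrm{Id}$ otherwise. Then $z(T_x)=1$, and $y_x\lesssim\varepsilon_m^2$ by eq. 3. At higher levels, let $T_x=\bigotimes_{x'}T_{x'}/n_{x'}$, where $x'$ ranges over the children of $x$.

The division by $n_{x'}$ makes eq. 7 applicable, and yields
$$y_x\le\kappa_2\sum_{x'}y_{x'},\qquad\log n_x\lesssim\varepsilon_{l-1}^2\sum_{x'}y_{x'}+\sum_{x'}y_{x'}^2+y_x^2 .$$
At level $m$ only the last term is present. By the first inequality, the sum of $y_x^2$ over level $l$ is $\lesssim(2\kappa_2)^{2(l-m)}\theta^m|F|$. At most $|F|$ blocks per level have $y_x\ne0$. By Cauchy–Schwarz, the sum of $\log n_x$ over level $l$ is therefore $\lesssim(2\kappa_2)^{l-m}\theta^m|F|$. Since $\langle h,O_Fh\rangle\le\prod_xn_x$ and $2\kappa_2<1$, eq. 6 follows.

The case $|F|=1$ gives
$$\tau_m:=1-\langle\psi_m,\rho_m\psi_m\rangle\lesssim\theta^m.\tag{8}$$

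**Step 5: the upper bound.** The marginal $\rho_l$ is supported on the range of $\Phi_l$, so its rank is at most $r$. Its top eigenvalue is at least $1-\tau_l$. Its entropy is therefore at most $\tau_l+r\tau_l^{1-t}/t$ for every $t\in(0,1)$, and so is $\lesssim\theta^l$.

If $I$ and $J$ are non-empty, $I$ is the disjoint union of its maximal blocks. Each of these is a child of a split block, so at most $4S_{l+1}$ of them have level $l$. Subadditivity gives the stated upper bound on the entanglement entropy, and hence on $D^*$.

**Step 6: a single block.** For $l<L$, let $d_l=D(h;\text{one level-}l\text{ block},\text{the rest})$. We claim that
$$d_l\gtrsim\theta^{l/2}.\tag{9}$$
Let $Q$ act on the first child of a level-$(l+1)$ block as the projection orthogonal to the top eigenvector of $\rho_l$. Then $\mathrm{tr}(Q\rho_{l+1})=d_l^2$, so $\|Q\rho_{l+1}\|\le d_l$. The left side of eq. 4 is at most
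$$|Q\psi_{l+1}|=\|QP_{l+1}\|\le d_l+\|\rho_{l+1}-P_{l+1}\| .$$
By eq. 5, this proves eq. 9 beyond a level that is bounded in probability. It remains to show that $\inf_{L>l}d_l>0$ almost surely for each fixed $l$.

For $n\ge1$, almost surely no $\phi_{n,\alpha}$ is a multiple of a fourth tensor power. Indeed, it is a non-degenerate Gaussian in the range of $X_n$, and this range contains $\phi_{n-1,1}^{\otimes4}+\phi_{n-1,2}^{\otimes4}$, whose matricization has rank two.

Choose $n>l$ such that $\Phi_n$ has rank $r$. If a unit vector in the range of $X_{n+1}$ had a rank-one marginal on a level-$l$ block, then by symmetry it would be a multiple of a fourth power. By linear independence, the only such vectors in this range are multiples of the $\phi_{n,\alpha}^{\otimes4}$. But then $\phi_{n,\alpha}$ would have a rank-one marginal too, and would itself be a multiple of a fourth power.

By compactness, the level-$l$ marginals of all positive semidefinite trace-one operators supported on this range have top eigenvalues bounded away from one. This covers $\rho_{n+1}$ for all $L>n$. For the finitely many $L$ with $l<L\le n$, we have $d_l>0$ because $\phi_{L,1}$ is not a multiple of a fourth power.

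**Step 7: the lower bound.** We need one more consequence of symmetry. Suppose a unit vector $\psi$ is invariant under exchanging blocks $x\subseteq I$ and $x'\subseteq J$. Then
$$D(\psi;x,\text{the rest})\le3D(\psi;I,J).\tag{10}$$
To see this, write $D=D(\psi;I,J)$, and take a separable unit vector $\chi$ with $\langle\psi,\chi\rangle^2=1-D^2$. Let $\rho,\rho'$ be its marginals on $x,x'$. The exchange-symmetric part of $\chi$ has squared norm $(1+\mathrm{tr}\rho\rho')/2$, which must be at least $1-D^2$. So $\|\rho\|\ge1-2D^2$, and $\chi$ is within $\sqrt2D$ of a tensor that separates $x$ from the rest. The triangle inequality gives eq. 10.

Fix a small $\eta>0$ and a level $l$ with $S_l>0$. Put $d=\min_{j<l}d_j$, so that $d^2\gtrsim\theta^l$, and let $m=\min\{L,\,l+\lceil\eta l\rceil+k\}$. By temperedness we can choose the integer $k$, independently of $l$ and $L$, so that with probability as close to one as we wish, all $l$ with $m<L$ satisfy
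$$\sqrt{\tau_m}\le d/2,\qquad K_m\theta^m\le d^2/144,$$
where $K_m$ is taken from eq. 6.

Let $F$ consist of the level-$m$ blocks that contain a split level-$l$ block. Then $|F|\ge4^{l-m}S_l$. By considering a minimal split block, we see that each $x\in F$ contains siblings of some level $j<l$, one inside $I$ and one inside $J$. Moreover, $h$ is within $\sqrt{\tau_m}$ of a product of $\psi_m$ with a function of the other patches, of norm at most one. So eq. 10 gives
$$D(\psi_m;I\cap x,J\cap x)\ge(d_j-\sqrt{\tau_m})/3\ge d/6 .$$

If $m=L$, then $|F|=1$ and $\tau_m=0$, and this already gives $D^*\ge d^2/36$. Otherwise, let $\chi$ be any unit vector separable under $(I,J)$. Top singular values multiply under tensor products. Hence, applying $P_m$ on all blocks of a subset $F'\subseteq F$ leaves $\chi$ with squared norm at most $(1-d^2/36)^{|F'|}$. Expanding $O_F^{-1}=\bigotimes_{x\in F}\frac12(\mathrm{Id}+P_m)$ gives
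$$\langle\chi,O_F^{-1}\chi\rangle\le(1-d^2/72)^{|F|}.$$
By Cauchy–Schwarz and eq. 6,
$$\langle h,\chi\rangle^2\le\langle h,O_Fh\rangle\,\langle\chi,O_F^{-1}\chi\rangle\le\exp(-|F|d^2/144).$$

In both cases $D^*\ge|F|d^2/144\ge c\,(\theta4^{-\eta}e^{-\eta})^lS_l$, with $c$ independent of $l$, $L$ and the partition. Choose $\eta$ so that $\theta_0:=\theta4^{-\eta}e^{-\eta}>\theta_-$. Multiplying by $(\theta_-/\theta_0)^l$ and summing over $l$ completes the proof. ∎

### A.3 Proof of claim 2

Let $\Sigma$ have trace one and parameters $\lambda,\beta$, so that $\beta\le\lambda(1-\lambda)$. Let $\lambda',\beta'$ be the parameters of $\Psi(\Sigma)$. With $p_k=\mathrm{tr}\Sigma^k$,
$$Z:=\mathbb E|\gamma|^8=1+12p_2+12p_2^2+32p_3+48p_4\ \ge\ Z_0(\lambda)+(12+24\lambda^2)\beta+12\beta^2,$$
where $Z_0(\lambda)=1+12\lambda^2+32\lambda^3+60\lambda^4$. Put $f(\lambda)=105\lambda^4/Z_0(\lambda)$. Since
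$$Z_0(\lambda)-105\lambda^3=(\lambda-1)(60\lambda^3-13\lambda^2-\lambda-1),$$
we have $f(\lambda)<\lambda$ on $(0,\lambda_c)$ and $f(\lambda)>\lambda$ on $(\lambda_c,1)$.

*Dispersion.* Let $T$ be a symmetric unit tensor of order four, and let $T_\Sigma$ be its contraction with $\Sigma$ in two modes. For a symmetric matrix $B$ of unit Frobenius norm, the symmetrization of $B\otimes\Sigma$ has squared norm
$$\big(p_2+\langle B,\Sigma\rangle^2+4\,\mathrm{tr}B^2\Sigma^2\big)/6\le\lambda^2+\beta/3 .$$
Hence $\|T_\Sigma\|_F^2\le\lambda^2+\beta/3$. Wick's formula now gives
$$\mathbb E\langle T,\gamma^{\otimes4}\rangle^2\le24\lambda^4+(72\lambda^2+9p_2)\|T_\Sigma\|_F^2\le105\lambda^4+36\lambda^2\beta+3\beta^2,$$
and so
$$\lambda'\le\frac{105\lambda^4+\beta(36\lambda^2+3\beta)}{Z_0(\lambda)+\beta(12+24\lambda^2+12\beta)} .$$
For $0<\lambda<\lambda_c$ the right side is smaller than $\lambda$, because $f(\lambda)<\lambda$ and $3\beta(1-4\lambda)\le12\lambda(1-\lambda)(1-2\lambda)$. By continuity and compactness, the iterates tend to zero.

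An orthonormal representation has $\lambda=1/M$, which is below $\lambda_c$ if $M\ge3$. If $M=2$, the non-zero eigenvalues of $\Psi(\Sigma_0)$ are the Fourier coefficients of $\cos^4$. The largest is $3/8<\lambda_c$.

*Condensation.* Testing against the fourth power of the top eigenvector gives $\lambda'\ge105\lambda^4/Z$. Put $t=(1-\lambda)/\lambda$. By convexity, $Z$ is at most its value for the spectrum $(\lambda,1-\lambda)$, which is $\lambda^4(105+60t+54t^2+60t^3+105t^4)$. For $t\le3/7$ this gives $(1-\lambda')/\lambda'\le0.98\,t$, settling the case $\lambda\ge0.7$.

Finally, let $(\lambda,\beta)\to(\lambda_*,0)$. Then $Z\to Z_0(\lambda_*)$, and
$$\mathrm{tr}\,\Psi(\Sigma)^2=105\,\mathbb E(\gamma^\top\Sigma\gamma)^4/Z^2\to f(\lambda_*)^2 .$$
Together with the lower bound on $\lambda'$, this shows that $(\lambda',\beta')\to(f(\lambda_*),0)$. If $\lambda_*>\lambda_c$, finitely many iterations of $f$ take it above $0.7$, and the previous case applies. ∎

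### A.4 Proof of theorem 2

We use the notation of step 1 in app. A.2, but all constants are now independent of $r$. Put $q_j=\|Y_j\|_F^2$ and $Q_j=\mathrm{Id}-\Omega_j\Omega_j^\top$. For an orthogonal projection $T$ on $\mathcal H_j$, put
$$\omega_j(T)=\|TX_j\|_F^2=|T\Omega_j|^2+\|TY_j\|_F^2 .$$

Write $\phi_{j,\alpha}=v_\alpha\Omega_j+\Delta_\alpha$, where $\mathbb E[|\Delta_\alpha|^2\mid\mathcal F_{j-1}]=q_j$. Before rescaling, $\|X_{j+1}\|^2\ge V_8$. Therefore
$$q_{j+1}\le\frac1{V_8}\sum_\alpha\big[(v_\alpha^2+|\Delta_\alpha|^2)^4-v_\alpha^8\big],\qquad\omega_{j+1}\Big(\bigotimes_{i=1}^4T_i\Big)\le\frac1{V_8}\sum_\alpha\prod_{i=1}^4|T_i\phi_{j,\alpha}|^2.\tag{11}$$

Chebyshev's sum inequality gives $V_{8-2k}/V_8\le(r/V_2)^k$ for $k\le4$. These ratios thus have bounded second moments for large $r$, and $\mathbb E[V_6/V_8]\to1/7$.

Expand eq. 11 and take expectations given $\mathcal F_{j-1}$. Terms odd in $\Delta_\alpha$ vanish, and the others are bounded using Hölder's inequality and the equivalence of Gaussian moments. For $q_j\le1$, large $r$, and $\mathcal F_{j-1}$-measurable $T$, we obtain
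$$\mathbb Eq_{j+1}\le\big(4\mathbb E[V_6/V_8]+Cq_j\big)q_j,\tag{12}$$
$$\mathbb E\,\omega_{j+1}(T\otimes\mathrm{Id}^{\otimes3})\le(1+Cq_j)\,\omega_j(T),\qquad\mathbb E\,\omega_{j+1}(T\otimes Q_j\otimes\mathrm{Id}^{\otimes2})\le Cq_j\,\omega_j(T).\tag{13}$$

Choose $4/7<\vartheta<\vartheta_1<1$ with $\vartheta_1^2\le\theta_+$. There is $q_*\in(0,1]$ such that, for large $r$, the factor in eq. 12 is at most $\vartheta$ whenever $q_j\le q_*$.

Since the representation is condensing, there is a fixed $n$ such that $\Pr(q_n\le\delta q_*)\ge1-\delta$ for large $r$. The process $q_j\vartheta^{n-j}$, stopped on exceeding $q_*$, is a non-negative supermartingale. By the maximal inequality, the event $\mathcal G$ that $q_j\le q_*\vartheta^{j-n}$ for all $j\ge n$ has probability at least $1-2\delta$.

Fix a level-$l$ block $x$, with $n\le l<L$, and let $Q_l$ act on it. For $l\le j<L$, let $Q_j'$ denote $Q_j$ acting on a sibling of the level-$j$ block containing $x$. Start from $\omega_l(Q_l)=q_l$ and iterate eq. 13, inserting at each level the indicator that the conditions defining $\mathcal G$ have held so far. Since $\mathbb E[|Th|^2\mid\mathcal F_{L-1}]=\omega_L(T)$, we get
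$$\mathbb E\big[1_{\mathcal G}|Q_lh|^2\big]\le C\vartheta^l,\qquad\mathbb E\big[1_{\mathcal G}|Q_lQ_j'h|^2\big]\le C\vartheta^{l+j}.$$
By symmetry these norms depend only on $l$ and $j$. Also $|h|\ge|\langle h,\Omega_L\rangle|$, and this inner product is standard Gaussian. Normalize $h$. By Markov's inequality and a union bound, with probability at least $1-4\delta$, for all such $l,j$,
$$|Q_lh|^2\le C\vartheta_1^l,\qquad|Q_lQ_j'h|^2\le C\vartheta_1^{l+j}.$$

The complement of $x$ consists of three siblings at each level $j=l,\dots,L-1$. Let $\chi$ be the tensor product of their vectors $\Omega_j$. Then $\mathrm{Id}-\chi\chi^\top$ is at most the sum of the corresponding $Q_j'$. Splitting rows along $\Omega_l$ and columns along $\chi$, the matricization of $h$ takes the form
$$\begin{pmatrix}a&y^\top\\z&W\end{pmatrix},\qquad|y|^2,\ |z|^2,\ \|W\|_F\le C\vartheta_1^l .$$
Beyond a constant level we have $|a|\ge\frac12$, and replacing $W$ by $zy^\top/a$ gives a rank-one matrix. Thus $D(h;x,\text{the rest})^2\le C\vartheta_1^{2l}$. Increasing $C$ extends this to all $l<L$.

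Finally, given a partition with non-empty sides, project each maximal block of $I$ onto the top eigenvector of its marginal. The result is separable under $(I,J)$. The projections commute, so the squared error is at most $\sum_l4S_{l+1}\cdot C\vartheta_1^{2l}$. Replacing $\delta$ by $\delta/4$ completes the proof. ∎

### A.5 Proof of theorem 3

**Part 1.** Take $q_*$ as in app. A.4, with $\vartheta=3/4$. Then $U_l=\min\{q_l,q_*\}$ is a supermartingale, and it contracts in expectation by $\vartheta$ when $q_l\le q_*$. We show that from any state at a level $l\ge1$, the value $q_*/2$ is reached quickly with probability at least $e^{-Cr}$.

Scale the channels of the current layer to have covariance of trace one, with top eigenvalue $\lambda$. Initially $\lambda\ge1/r$. At step $j=0,1,\dots$, require that
$$v_1^2\ge7r2^{-j}\qquad\text{and}\qquad\sum_{\alpha\ge2}|\phi_\alpha|^8\le210r .$$
Since $\mathbb E|\phi_\alpha|^8\le105$, this has conditional probability at least $c\exp(-7r2^{-j})$.

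If $\lambda\ge4^j/r$, then $|\phi_1|^2\ge\lambda v_1^2\ge7\cdot2^j$, and the next layer has $q\le r/(8\cdot16^j)$. As long as $4^{j+1}\le r/2$, its top eigenvalue $1/(1+q)$ is at least $4^{j+1}/r$. At the first $j$ with $4^{j+1}>r/2$ we obtain $q\le8/r\le q_*/2$.

This takes $k=O(\log r)$ steps, with total probability at least $e^{-Cr}$. Hence $\mathbb EU_{l+k}\le(1-e^{-Cr}/2)\mathbb EU_l$. So $q_{L-1}\to0$ in probability when $L\ge e^{2Cr}$.

Return to the scaling $\|X_l\|=1$. By the computation behind eq. 12, when $q_{L-1}\le q_*$ the component of $h$ orthogonal to $\Omega_{L-1}^{\otimes4}$ has conditional mean square at most $q_{L-1}$. As $|h|$ is at least the absolute value of a standard Gaussian, $D\to0$.

**A reduction for parts 2 and 3.** For a block $x$, let $p(x)=\mathrm{tr}\Sigma_x^2$, where $\Sigma_x$ is the conditional covariance of its channels, scaled to trace one. Condition on the covariances of the four children of $x$, with values $p_1,\dots,p_4$. With or without sharing, the pooled functions $\gamma_1,\dots,\gamma_r$ are then i.i.d. Their norms have bounded moments, $\mathbb E|\gamma_1|^2\ge1$, and $\mathbb E\langle\gamma_1,\gamma_2\rangle^2\le Cp_1p_2p_3p_4$. Since
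$$p(x)=\sum_{\alpha,\beta}\langle\gamma_\alpha,\gamma_\beta\rangle^2\Big/\Big(\sum_\alpha|\gamma_\alpha|^2\Big)^2,$$
the inequalities of Markov and Chebyshev give
$$\Pr\big(p(x)>a\big)\le C(p_1p_2p_3p_4+1/r)/a,\qquad0<a\le1.\tag{14}$$

At the root, the matricization of $h$ under $(I^{low},J^{high})$ is $H=\sum_\alpha a_\alpha y_\alpha z_\alpha^\top$, where $\gamma_\alpha=y_\alpha\otimes z_\alpha$ and the $a_\alpha$ are the output weights. By Wick's formula, the mean of $\mathrm{tr}(HH^\top)^2$ over these weights is
$$\sum_{\alpha,\beta}\Big(\langle y_\alpha,y_\beta\rangle^2|z_\alpha|^2|z_\beta|^2+|y_\alpha|^2|y_\beta|^2\langle z_\alpha,z_\beta\rangle^2+\langle y_\alpha,y_\beta\rangle^2\langle z_\alpha,z_\beta\rangle^2\Big).$$
Its expectation is at most $Cr+Cr^2\max_ip_i$. On the other hand, $r/|h|^2$ is bounded in probability, by Chebyshev's inequality and fact 1. So $D\to1$ provided that the values $p_i$ of the four quadrants tend to zero in probability.

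**Part 3.** Fix a small $a>0$, and call $x$ *bad* if $p(x)>a$. Let $\pi_l$ be the probability that a level-$l$ block is bad. Without sharing, at a fixed level $n$ we have $p(x)\to(\mathrm{tr}\Sigma_0^2)^{4^n}$ as $r\to\infty$. Hence $\pi_n\to0$ for a suitable $n$.

The children of a block are independent. If at most two of them are bad and $r\ge a^{-2}$, eq. 14 shows that the parent is bad with probability at most $2Ca$. Thus
$$\pi_{l+1}\le2Ca+4\pi_l^3 .$$
For small $a$ and large $r$, induction gives $\pi_l\le3Ca$ for all $l\ge n$. Since $a$ is arbitrary, the reduction applies.

**Part 2.** Write $p_l=\mathrm{tr}\Sigma_l^2$ and $\lambda_l=\|\Sigma_l\|$, and fix a small $a>0$. Since the representation is dispersing, there is a fixed $n$ with $p_n\le a$ with probability $1-o(1)$.

By eq. 14, $p_{l+1}\le p_l^2+r^{-1/2}$ except with conditional probability $C(p_l^2+r^{-1/2})$. Apply this for $\lceil\log_2r\rceil$ layers. Except with probability $Ca^2+o(1)$, the value $p_l$ stays at most $a$ and ends below $3r^{-1/2}$. At that point $\lambda_l\le2r^{-1/4}$.

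Scale the channels to have covariance $\Sigma_l$, and recall that $\lambda_l\ge1/r$. By Gaussian concentration and Chevet's inequality (see Vershynin, 2018), except with probability $Cr^2e^{-c/\lambda_l}$,
$$|\phi_\alpha|^2\in[0.9,1.1],\qquad|\langle\phi_\alpha,\phi_\beta\rangle|\le0.1\ \ (\alpha\ne\beta),\qquad\|\Phi_l\|^2\le9\lambda_lr .$$
On this event the matrix $(\langle\phi_\alpha,\phi_\beta\rangle^4)$ has trace at least $0.9^4r$ and row sums at most $1.1^4+0.099\lambda_lr$. Therefore $\lambda_{l+1}\le\lambda_l/2+3/r$.

After another $\lceil\log_2r\rceil$ layers, with failure probability $o(1)$, we have $\lambda_l\le7/r$. Each subsequent layer preserves this except with probability $Cr^2e^{-cr/7}$. A union bound over $e^{c'r}$ layers, with $c'<c/7$, shows that $p_{L-1}\le a$ with probability at least $1-Ca^2-o(1)$. Since $a$ is arbitrary, the reduction applies. ∎

### A.6 Proof of claim 3

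The alternating partition has $S_l=0$ for $l\le k$ and $S_l=4^{L-l}$ for $l>k$. Letting $\theta_\pm$ approach $\theta_r$ in theorem 1 gives
$$D^*=\theta_r^k\,4^{L-k}N^{o(1)}=N^{1-a/\alpha_r+o(1)} .$$

For the separation rank, choose weights such that $\phi_{k+1,1}=\phi_{k,1}^{\otimes4}+\phi_{k,2}^{\otimes4}$, with $\phi_{k,1},\phi_{k,2}$ linearly independent, and such that $h$ is a tensor power of $\phi_{k+1,1}$. Its separation rank is $2^{4^{L-k-1}}\ge2^{N^{1-a}/4}$. Separation rank attains its maximum for almost all weights (Cohen and Shashua, 2017, claims 1 and 2), so the bound holds almost surely.

Finally, apply $P_k$ on every level-$k$ block. By eq. 8, this changes the normalized output by a vector of squared norm at most $4^{L-k}\tau_k\le N^{1-a/\alpha_r+o(1)}$, which tends to zero if $a>\alpha_r$. The last assertion follows with $\psi=\psi_k$. ∎
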